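# The Minimax Rate of Masked Discrete Diffusion under Low Complexity Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked Diffusion Models learn a distribution on token sequences by predicting hidden tokens from visible ones. Suppose that the smoothed posterior logits have bounded interaction order and exponential spatial decay. A sliding-window Transformer trained on $m$ sequences of length $L$ is then known to have excess NELBO risk $L\,\widetilde O(m^{-1/2})$, plus a smoothing bias proportional to $L$. In this paper, we show that under the same assumption a Transformer of the same type attains expected excess risk of order
$$\frac{\ell\log(2\ell)+\log\log(3L)}{m},\qquad \ell=\min\{L,\log(3m)\}.$$
We prove a matching lower bound for all $m$ and $L$, provided that there are at least three symbols and the class allows pair interactions around the uniform law. We also show that plain empirical risk minimization has excess risk $O(\log^6(2mL)/m)$, both under this assumption and for positive stationary Markov chains.

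## 1 Introduction

Masked diffusion models generate a sequence by filling in masked positions with a learned predictor (Austin et al., 2021; Sahoo et al., 2024). The predictor is trained with the continuous-time NELBO. The amount by which this loss exceeds the entropy of the data bounds the KL error of the generated distribution.

Anonymous (2026) analyzed this excess risk for one-block sliding-window Transformers. Their assumption is that the posterior logits, smoothed at level $\lambda$, are shift-equivariant sums of interactions of order at most $r$ with exponentially decaying coefficients. With the best window, their main result (Theorem 6.3 with Proposition A.6) reads
$$R(\widehat p_m)-H(P)\le L\log\frac1{1-\lambda}+L\,\widetilde O(m^{-1/2}).\tag{1.1}$$
This bound has a bias that persists as $m\to\infty$, a slow rate in $m$, and a factor $L$. Are any of the three necessary?

We show that none is. With no additional hypothesis, not even full support, we construct a Transformer predictor whose expected excess risk is at most a constant times
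$$\psi(m,L):=\frac{\ell\log(2\ell)+\log\log(3L)}{m},\qquad \ell:=\min\{L,\log(3m)\},\tag{1.2}$$
and we prove that no estimator does better in general. The upper bound rests on a structural fact: bounded interaction order forces each token to depend on boundedly many others. Our predictor finds these by minimizing a penalized NELBO.

We also revisit the unpenalized minimizer. For the estimator in (1.1), the second term improves to $\mathrm{polylog}(mL)/m$, and allowing smaller logits removes the first.

## 2 Related Work

Anonymous (2026) is the closest work, and we adopt its model, loss and assumption. Its attention construction and its covering bound, both of which we use, go back to Takakura & Suzuki (2023). It treats each sequence as one bounded observation and gives no lower bound.

Sheriff (2026) studies window denoisers under conditional mixing, whose strong form is essentially our property (5.3). He shows that the sample complexity under mixing alone has an exponent growing with the correlation length. For Markov sources his bound on the total excess risk is $L\,\widetilde O(m^{-1/2})$.

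Wu & Cai (2026) prove a fast rate for Transformer predictors on mixtures of hidden Markov trees. Their models may vary with position. For a stationary Markov chain their statistical term is $\widetilde O(L^2/m)$, whereas ours is polylogarithmic in $L$. Kumar & Deb (2026) treat Markov random fields under uniform noising, with a factor polynomial in the length. Cho & Wu (2026) and Blunda et al. (2026) obtain minimax rates for unstructured and for sparse laws, respectively.

Csiszár & Talata (2006) select the neighbourhood of a random field by penalized pseudo-likelihood, and our estimator follows this idea. Theorem 6.1 is in the spirit of the theorem of Nisan & Szegedy (1994) that low-degree Boolean functions have few relevant variables. Its algebraic step is a discrete analogue of Borel's theorem on sums of exponentials (Borel, 1897). We also use Janson's (2004) colouring argument, blocking for mixing sequences (Yu, 1994), the classical variance bound for log-likelihood ratios, and the second-moment method for mixtures.

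## 3 Approximation theory of sliding window Transformer

**Model.** Let $E$ be an alphabet of size $q$, let $Y\in E^{\mathbb Z}$, and put $(\Sigma_jY)_s=Y_{j+s}$. Token $Y_j$ is embedded and added to a fixed positional encoding, giving $z_j\in\mathbb R^D$. With $Z_j=[z_{j-U},\dots,z_{j+U}]$, the attention layer returns
$$z_j+\sum_{h=1}^HW_h^VZ_j\,\mathrm{Softmax}\big((W_h^KZ_j)^\top W_h^Qz_j\big).$$
A ReLU network with $L_{\rm net}$ affine layers, width $W_{\rm net}$ and $S_{\rm net}$ nonzero parameters maps this vector to a scalar. The parameters and the encoding are bounded by $B_{\rm cov}\ge1$. For the resulting class $\mathcal T$ and $0<\eta\le1$, Takakura & Suzuki (2023, Theorem 5.3) give
$$\log N(\eta,\mathcal T,\|\cdot\|_\infty)\lesssim L_{\rm net}(S_{\rm net}+HD^2)\log\frac{eDHL_{\rm net}W_{\rm net}B_{\rm cov}}{\eta}.\tag{3.1}$$

**Function class and regularity.** Fix a full-support probability $\nu$ on $E$ and an orthonormal basis $\varphi_0\equiv1,\varphi_1,\dots,\varphi_{q-1}$ of $L^2(\nu)$. For a finitely supported multi-index $\gamma$, let $b_\gamma$ be $\prod_j\varphi_{\gamma_j}(Y_j)$ rescaled to have supremum norm one. Let $\varrho(\gamma)=\max\{|j|:\gamma_j\ne0\}$, with $\varrho(0)=0$. For $\beta>0$, $1\le\tau\le\infty$ and an integer $r\ge1$, the class $\mathcal B^{(r)}_{\beta,\tau}$ consists of the functions
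$$f=\sum_{|\operatorname{supp}\gamma|\le r}d_\gamma b_\gamma,\qquad \|f\|_{\mathcal B^{(r)}_{\beta,\tau}}:=\big\|(2^{\beta\varrho(\gamma)}d_\gamma)_\gamma\big\|_{\ell^\tau}<\infty.$$

## 4 Theoretical results - sliding window transformer

We need only an exact representation result. A *literal* is a condition $Y_s=e$ or $Y_s\ne e$ with $|s|\le U$, and a *cell* is a conjunction of literals.

**Lemma 4.1 (Exact representation).** *Let $U\ge1$, let $C_1,\dots,C_n$ be cells with $n'$ literals in total, and let $v_1,\dots,v_n\in\mathbb R$.*

*(a) If $g=\sum_lv_l\mathbf 1_{C_l}$, then a one-block Transformer computes $(g(\Sigma_jY))_j$ exactly, with $H=2U+1$, $D=q(2U+2)+2$, $L_{\rm net}=3$ and*
$$W_{\rm net},S_{\rm net}\lesssim qU+n+n',\qquad B_{\rm cov}\lesssim qU+U^2\log(2U)+\max_l|v_l|.$$

*(b) Suppose instead that $g(Y)=v_l$ for the first $l$ with $Y\in C_l$, and $g(Y)=0$ if there is none. Then the same holds with $L_{\rm net}=4$ and $S_{\rm net}\lesssim qU+n^2+n'$.*

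The proof is in Appendix A.

## 5 Masked Diffusion Models

Let $P$ be a law on $\mathcal A^L$, where $\mathcal A=[M]$ and $M\ge2$. For $S\subset[L]$, let $x^S$ equal $x$ on $S$ and the mask symbol $\mathtt m$ elsewhere. The contexts $x^S$ with $P(x)>0$ are called *reachable*. For $i\notin S$, the posterior is $\pi_i(a\mid x^S)=\mathbb P(X_i=a\mid X_S=x_S)$.

In the forward process, each token independently survives until time $t$ with probability $\alpha_t$, which decreases smoothly from $1$ to $0$. A predictor $p$ defines a reverse process that writes $a$ at a masked site $i$ at rate $-\alpha_t'\,p_i(a\mid z)/(1-\alpha_t)$. We denote its output law by $P_p^{(\infty)}$.

### 5.1 Problem Formulation

Define a random set $S_i$ by drawing $\alpha$ uniformly from $[0,1]$ and then including each $j\neq i$ independently with probability $\alpha$. After the substitution $\alpha=\alpha_t$, the continuous-time NELBO of a time-independent predictor is
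$$R(p)=\sum_{i=1}^L\mathbb E\big[-\log p_i(X_i\mid X^{S_i})\big].\tag{5.1}$$
Given i.i.d. $X^{(1)},\dots,X^{(m)}\sim P$, the empirical risk $\widehat R_m$ replaces the expectation over $X$ by the sample average.

Put $\mathrm{Ex}(p)=R(p)-H(P)$ and $\mathrm{Ex}_i(p)=\mathbb E\,D_{\rm KL}(\pi_i(\cdot\mid X^{S_i})\,\|\,p_i(\cdot\mid X^{S_i}))$. For strictly positive $p$, it is standard that
$$D_{\rm KL}(P\,\|\,P_p^{(\infty)})\le \mathrm{Ex}(p)=\sum_i\mathrm{Ex}_i(p);\tag{5.2}$$
see Anonymous (2026, Theorems 6.1 and C.1).

### 5.2 Assumptions

Let $\partial$ be a padding symbol, $\widetilde{\mathcal E}=\mathcal A\cup\{\mathtt m,\partial\}$ and $Q=M+2$. Let $\iota z$ extend $z$ by $\partial$ outside $[L]$. We use Section 3 with $E=\widetilde{\mathcal E}$, and we fix $\lambda\in(0,1)$ and $R_\lambda<\infty$. The following is Assumption 5.1 of Anonymous (2026).

**Assumption 5.1.** There are functions $f_a$, $a\in\mathcal A$, with $\|f_a\|_{\mathcal B^{(r)}_{\beta,\tau}}\le R_\lambda$ such that, for each reachable $z$ and each masked site $i$,
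$$\log\big((1-\lambda)\pi_i(a\mid z)+\lambda/M\big)=f_a(\Sigma_i\iota z).$$

Let $\mathfrak P_L$ be the set of laws on $\mathcal A^L$ that satisfy it. Constants $c,C>0$ may depend on the parameters of the assumption, but never on $m$, $L$ or $P\in\mathfrak P_L$.

The assumption implies *locality* (Appendix B). That is, there are $c_0>0$ and $C_0\ge1$ such that, for reachable $z,z'$ masked at $i,i'$ respectively,
$$\|\pi_i(\cdot\mid z)-\pi_{i'}(\cdot\mid z')\|_{\rm TV}\le C_0e^{-c_0k}\quad\text{if }\Sigma_i\iota z=\Sigma_{i'}\iota z'\text{ on }[-k,k].\tag{5.3}$$

### 5.3 One-block Sliding-Window Transformer

A *Transformer predictor* is the softmax of $M$ scalar Transformers applied to $\iota z$. Fix a sufficiently large constant $A$ and set
$$K:=\lceil A\log(2mL)\rceil.$$
Let $\mathcal P^\star$ be the class of Transformer predictors whose logits at masked sites lie in $[-\log(2MmL),0]$ and whose branches satisfy
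$$U=2K,\quad H=2U+1,\quad D=Q(2U+2)+2,\quad L_{\rm net}=3,\quad W_{\rm net},S_{\rm net},B_{\rm cov}\le AK^3.$$
The positional encoding is that of Appendix A.

### 5.4 Penalized estimator

Let $\Delta=\Delta(M,r)$ be the constant of Theorem 6.1 below.

**Groups of sites.** The *depth* of site $i$ is $\min\{i-1,L-i\}$. Put $k_0=\lceil A\log(2m)\rceil$ and $k_{l+1}=\min\{k_l^2,K\}$, and let $l_*$ be the first index with $k_{l_*}=K$. We partition $[L]$ into the following groups, discarding empty ones.

- Each site of depth less than $2k_0$ is an *outer* group by itself, of radius $\min\{k_0,L\}$.
- For $l<l_*$, the sites with depth in $[2k_l,2k_{l+1})$ form an *inner* group of radius $k_l$.
- The sites of depth at least $2K$ form an inner group of radius $K$.

**Selecting offsets.** Fix a group $G$ of radius $k$. Its *offsets* are the nonzero integers in $[-k,k]$. Let $W_i(x)$ be the restriction of $\Sigma_i\iota x^{S_i}$ to the offsets. For a set $V$ of offsets and a pattern $y\in\widetilde{\mathcal E}^V$, define
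$$\widehat n(y,a)=\sum_{j=1}^m\sum_{i\in G}\mathbb P_{S_i}\big(W_i(X^{(j)})_V=y\big)\mathbf 1\{X_i^{(j)}=a\},\qquad \widehat n(y)=\sum_a\widehat n(y,a).$$
Let $\widehat\theta(a\mid y)=\widehat n(y,a)/\widehat n(y)$, taken uniform if $\widehat n(y)=0$, and put
$$\widehat H(V)=-\sum_{y\in\widetilde{\mathcal E}^V,\,a}\widehat n(y,a)\log\widehat\theta(a\mid y).$$
Thus $\widehat H(V)/m$ is the least empirical NELBO on $G$ among shared predictors that read only the offsets in $V$. Choose
$$\widehat N\in\arg\min_{|V|\le\Delta}\big\{\widehat H(V)+|V|\,\mathrm{pen}\big\},\qquad \mathrm{pen}:=A\log(2k+1).\tag{5.4}$$

**Smoothing.** Let $\Gamma=(2k+1)^{2\Delta}$. At a site of $G$ with window $w$, we predict
$$\widetilde p_m(a\mid w)=(1-\eta(w))\,\widehat\theta(a\mid w_{\widehat N})+\frac{\eta(w)}M,\qquad \eta(w)=\frac1{2\Gamma}\max_{|V|\le2\Delta}\frac1{1+\widehat n(w_V)}.\tag{5.5}$$
The smoothing is strongest when the window contains a pattern that was rare in training.

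## 6 Theoretical results - Masked Diffusion Models

We begin with the structure that bounded interaction order imposes on the data. Spatial decay and shift equivariance play no role in this step.

**Theorem 6.1 (Bounded neighbourhoods).** *There is an integer $\Delta=\Delta(M,r)\ge1$ with the following property. For every $P\in\mathfrak P_L$ there is a graph on $[L]$, with neighbourhoods $N_i$ of size at most $\Delta$, such that*
$$\pi_i(\cdot\mid x^S)=\pi_i(\cdot\mid x^{S\cap N_i})\quad\text{whenever }P(x)>0\text{ and }i\notin S.$$
*Moreover, $X_T$ and $X_{T'}$ are independent whenever $T,T'$ are disjoint and no edge joins them.*

We next turn to empirical risk minimization (ERM). Here locality alone lets almost every token count as a separate observation.

**Theorem 6.2 (Oracle inequality).** *Let $P$ satisfy (5.3). Let $\mathcal P$ be a class of time-independent predictors that read only sites within distance $U$ and satisfy $p_i(a\mid z)\ge e^{-B}$ on reachable contexts, where $B\ge1$. Suppose that $\mathcal P$ contains a $1/(mL)$-net of size $\mathcal N$ for the uniform distance between log-probabilities on these contexts. Let $\widehat p_m$ minimize $\widehat R_m$ over $\mathcal P$. Then, for $\epsilon,\delta\in(0,1]$, with probability at least $1-\delta$,*
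$$\mathrm{Ex}(\widehat p_m)\le(1+\epsilon)\inf_{p\in\mathcal P}\mathrm{Ex}(p)+\frac{CB\,(U+\log(2mL))\log(2\mathcal N/\delta)}{\epsilon m}.$$

**Corollary 6.3.** *Let $P\in\mathfrak P_L$. Each of the following holds with probability at least $1-\delta$.*

*(a) The ERM over the class $\mathcal P^{\rm bd}_{K,\lambda}$ of Anonymous (2026) satisfies*
$$\mathrm{Ex}(\widehat p_m)\le(1+\epsilon)L\log\frac1{1-\lambda}+\frac{C}{\epsilon m}\Big(K^{\max\{r+4,6\}}+K\log\frac1\delta\Big).$$

*(b) The ERM over $\mathcal P^\star$ satisfies*
$$\mathrm{Ex}(\widehat p_m)\le\frac Cm\Big(\log^6(2mL)+\log^2(2mL)\log\frac1\delta\Big).$$

*Part (b) also holds if $P$ is a stationary Markov chain with a strictly positive transition matrix. In that case $A$ and $C$ depend on the matrix.*

**Main result.** The penalized estimator attains the exact order.

**Theorem 6.4 (Excess-risk bound).** *The estimator $\widetilde p_m$ is a one-block Transformer predictor with half-window $2K$ and $O(K^{4\Delta+2})$ nonzero parameters. For all $m,L\ge1$ and all $P\in\mathfrak P_L$,*
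$$\mathbb E\,D_{\rm KL}\big(P\,\|\,P^{(\infty)}_{\widetilde p_m}\big)\le\mathbb E\big[R(\widetilde p_m)-H(P)\big]\le C\,\psi(m,L).$$

**Theorem 6.5 (Lower bound).** *Let $M\ge3$, $r\ge2$ and $R_\lambda>\log M$. For all $m,L\ge1$, every estimator $\widehat P$ based on $m$ sequences satisfies*
$$\sup_{P\in\mathfrak P_L}\mathbb E\,D_{\rm KL}(P\,\|\,\widehat P)\ge c\,\psi(m,L).$$
*For $M=2$ the same holds whenever $L\le e^m$.*

The logits of the uniform law have norm $\log M$, so the condition on $R_\lambda$ only leaves room to perturb that law. By (5.2), $\psi(m,L)$ is the minimax rate for both the generation error and the excess NELBO.

## 7 Results and Discussion

**The two terms.** The term $\ell\log(2\ell)$ comes from the ends of the sequence. Padding lets about $\ell$ sites recognize their own positions, and each can have its own partner among about $\ell$ candidates. The term $\log\log(3L)$ is the cost of locating boundedly many interior interactions among about $\log L$ offsets. For $\log(3m)\le L\le e^m$ and $m\ge3$, the rate is $\log m\log\log m/m$ whatever the length. For a single training sequence, the risk per token is of order $\log\log(3L)/L$.

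**Ising and GTR models.** Anonymous (2026) present bounded order as an idealization of nearest-neighbour Ising and General Time Reversible (GTR) models. In their examples all pairs of sites are dependent, so Theorem 6.1 shows that Assumption 5.1 cannot hold exactly once $L>\Delta+1$. Corollary 6.3(b) still covers the GTR model and the zero-field Ising chain with free ends, since both are positive stationary Markov chains.

**Limitations.** The constant $\Delta$ comes from a compactness argument, and we give no explicit bound on it. Theorem 6.2, Corollary 6.3(a) and the Markov case do not use it. The exact rate is proved in expectation, for an estimator that is fitted as a table and then realized as a Transformer. For plain ERM we prove optimality only up to powers of $\log(2mL)$. We do not study gradient training or finite-step sampling.

## 8 Conclusion

We determined the minimax rate for masked diffusion with low complexity posterior logits and attained it with a one-block sliding-window Transformer. Relative to (1.1), the smoothing bias and the factor $L$ disappear, and $m^{-1/2}$ becomes $m^{-1}$ up to the logarithms in (1.2). An explicit bound on $\Delta(M,r)$, and the optimal rate when high-order interactions are small but nonzero, remain open.

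## A Proof of Lemma 4.1

**Attention block.** We use the construction of Anonymous (2026, Appendix B). With $\phi=2\pi/H$, encode $Y_j$ as $(e_{Y_j},0_{qH},\cos j\phi,\sin j\phi)$, where $e_{Y_j}$ is one-hot. Index the heads by $t\in[-U,U]$. The key of head $t$ is the last two coordinates. Its query is their rotation by $t\phi$, multiplied by $\chi=H^2\log(8U)$. Its value map copies the first $q$ coordinates into the $t$-th empty block.

Offset $s$ receives the score $\chi\cos((s-t)\phi)$. So offset $t$ beats every other offset by at least $2\chi\sin^2(\pi/H)\ge\log(8U)$, and its weight is at least $3/4$. Each coordinate of block $t$ is therefore within $1/4$ of the corresponding bit of $e_{Y_{j+t}}$.

**Feed-forward network.** The map $x\mapsto2\,\mathrm{ReLU}(x-\frac14)-2\,\mathrm{ReLU}(x-\frac34)$ recovers these bits exactly. Every literal is thus an affine function of the first hidden layer. A cell with distinct literals $b_1,\dots,b_s$ has indicator $\mathrm{ReLU}(b_1+\dots+b_s-s+1)$, where $s\le2qH$. A linear output layer gives (a). For (b), insert a layer computing $\mathrm{ReLU}(\mathbf 1_{C_l}-\sum_{l'<l}\mathbf 1_{C_{l'}})$ for each $l$. □

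## B Tools from locality

**Proof of (5.3).** We have $|d_\gamma|\le R_\lambda2^{-\beta\varrho(\gamma)}$, and at most $(Q(2s+1))^r$ indices of order at most $r$ have $\varrho(\gamma)=s$. Hence the series for $f_a$ converges absolutely. If $Y=Y'$ on $[-k,k]$, then
$$|f_a(Y)-f_a(Y')|\le2R_\lambda\sum_{s>k}(Q(2s+1))^r2^{-\beta s}\le C2^{-\beta k/2}.$$
The posterior is $(e^{f_a}-\lambda/M)/(1-\lambda)$, and the exponential is 1-Lipschitz on $(-\infty,0]$. □

**Reduction to one site per group.** Fix a group $G$ of radius $k$ and put $n_G=m|G|$. Define $\varepsilon_G=0$ if $k=L$, and $\varepsilon_G=(2k+1)C_0e^{-c_0k}$ otherwise. In the second case, the definition of the groups gives $k\ge k_0\ge A\log2$ and $n_G\le4k^2e^{k/A}$. For large $A$ we therefore have, in both cases,
$$n_G^2\,\Gamma\,k\sqrt{\varepsilon_G}\le1.\tag{B.1}$$
Choose $i_0\in G$. Write $W=W_{i_0}(X)$ and $\pi^*(a\mid w)=\mathbb P(X_{i_0}=a\mid W=w)$. For a window predictor $q$, put
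$$\mathrm{Loss}_G(q)=n_G\,\mathbb E_W D_{\rm KL}\big(\pi^*(\cdot\mid W)\,\|\,q(\cdot\mid W)\big).$$

**Lemma B.1.** *For $i\in G$, the laws of $(W_i(X),X_i)$ and $(W,X_{i_0})$ are within $\varepsilon_G$ in total variation. If $p$ uses a window predictor $q\ge e^{-B}$ at all sites of $G$, with $B\ge1$, then*
$$m\sum_{i\in G}\mathrm{Ex}_i(p)\le\mathrm{Loss}_G(q)+CB\,n_G\sqrt{\varepsilon_G}.$$

*Proof.* The first claim is trivial for an outer group. For an inner group, take two copies of $X$. For $s=-k,\dots,k$ in turn, generate site $i+s$ of the first copy and site $i_0+s$ of the second from their posteriors given the sites already generated. These sites have depth at least $k$, so there is no padding within distance $k$ of them. While the two runs agree, (5.3) couples the next step with failure probability at most $C_0e^{-c_0k}$. The masks on the two windows have the same law and are independent of the tokens. This proves the first claim.

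If $k=L$, the window contains the whole sequence and the second claim is an identity. Otherwise, write $\mathsf h$ for Shannon entropy, so that
$$\mathrm{Ex}_i(p)=\mathbb E[-\log q(X_i\mid W_i(X))]-\mathbb E\,\mathsf h(\pi_i(\cdot\mid X^{S_i})).$$
The first term is within $B\varepsilon_G$ of its value at $i_0$. Note that $\pi^*(\cdot\mid W)$ is the posterior at $i_0$ with everything outside the window masked. So when the coupled windows agree, (5.3) puts $\pi_i(\cdot\mid X^{S_i})$ within $\varepsilon_G$ of $\pi^*(\cdot\mid W)$. Since $\mathsf h$ is bounded and $\frac12$-Hölder, the entropy term is within $C\sqrt{\varepsilon_G}$ of $\mathbb E\,\mathsf h(\pi^*(\cdot\mid W))$. Sum over $i\in G$. □

## C Proof of Theorem 6.1

The smoothed posteriors are exponentials of low-degree polynomials, and they sum to one. We first show that such an identity cannot involve many variables.

### C.1 Sums of exponentials

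Let $\mathbb F$ be an ordered field. A positive $\mathbb F$-valued function $u$ on the finite subsets of a set factors uniquely as $u(S)=\prod_{T\subset S}u[T]$. Say that $u$ has *degree at most $s$* if $u[T]=1$ for $|T|>s$, and that it is *normalized* if $u(\emptyset)=1$.

For any function $F$ on finite sets and any finite $Y$, put $F^Y(S)=F(S\cup Y)$, for $S$ disjoint from $Y$. Then
$$u^Y(S)/u(S)=\prod_{T\subset S}\ \prod_{\emptyset\ne T'\subset Y}u[T\cup T'].$$
Consequently,
$$\deg u\le s,\ s\ge1\quad\Longrightarrow\quad\deg(u^Y/u)\le s-1.\tag{C.1}$$

Consider functions defined on the finite subsets of a cofinite subset of $\mathbb N$. Identify two of them if they agree on all finite subsets of some cofinite set. The equivalence classes, called *germs*, form a commutative $\mathbb F$-algebra, and each germ has a well-defined value at $\emptyset$. Let $\mathcal G_s$ be the multiplicative group of germs of normalized positive functions of degree at most $s$.

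**Lemma C.1.** *For every $r\ge0$, the elements of $\mathcal G_r$ are linearly independent over $\mathbb F$.*

*Proof.* We use induction on $r$, starting from $\mathcal G_0=\{1\}$.

**Order the group.** Each quotient $\mathcal G_s/\mathcal G_{s-1}$ is torsion-free, because $u[T]^n=1$ and $u[T]>0$ force $u[T]=1$. Every torsion-free abelian group has a total order compatible with the group law (Levi, 1942). Fix one on each quotient. For $g\in\mathcal G_s\setminus\mathcal G_{s-1}$ with $s\le r-1$, declare $g\prec1$ if its class is below the identity. This defines a total group order on $\mathcal G_{r-1}$. By the induction hypothesis, each nonzero element in the span of $\mathcal G_{r-1}$ has a unique leading term, and leading terms multiply.

**Apply Cramer's rule.** Suppose that $\mathcal G_r$ is dependent, and take a shortest relation. Dividing by one of its terms gives $\sum_{a=1}^nc_au_a=1$. Here all $c_a\ne0$, the germs $1,u_1,\dots,u_n$ are distinct, and $u_1,\dots,u_n$ are independent. Choose representatives of degree at most $r$ on a cofinite set where the relation holds. By independence, this set has finite subsets $Y_1,\dots,Y_n$ with $\det(u_a(Y_b))\ne0$. As germs,
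$$\sum_ac_au_a\cdot\big(u_a^{Y_b}/u_a\big)=1,\qquad b=1,\dots,n.$$
Fix $a$. By (C.1) and Cramer's rule, $u_aF=F'$ for some $F,F'$ in the span of $\mathcal G_{r-1}$ with $F(\emptyset)=F'(\emptyset)\neq0$.

**Compare leading terms.** Let $g,g'\in\mathcal G_{r-1}$ be the leading germs of $F,F'$. Put $\Phi=F/g$, $\Psi=F'/g'$ and $w=u_ag/g'$. Then $w\Phi=\Psi$, and the leading terms of $\Phi$ and $\Psi$ are nonzero constants $\phi_0$ and $\psi_0$. Represent $w$, and each germ occurring in $\Phi$ or $\Psi$, by a function of least possible degree. Do this on a common cofinite set $I$ on which $w\Phi=\Psi$.

Let $Y\subset I$ be finite. Suppose that $h\prec1$ occurs in $\Phi$ or $\Psi$ and has degree $s$. By (C.1), $h^Y/h(Y)$ has the same class as $h$ modulo $\mathcal G_{s-1}$, so it is also below $1$. Hence $\Phi^Y$ and $\Psi^Y$ still have leading terms $\phi_0$ and $\psi_0$.

From $w\Phi=\Psi$ and $w^Y\Phi^Y=\Psi^Y$ we get
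$$(w^Y/w)\,\Phi^Y\Psi=\Psi^Y\Phi.$$
By (C.1), $w^Y/w=w(Y)w'$ with $w'\in\mathcal G_{r-1}$. The two sides have leading terms $w(Y)\phi_0\psi_0\,w'$ and $\phi_0\psi_0$. Thus $w(Y)=1$.

Since $Y$ was arbitrary, $w=1$ and $u_a=g'/g\in\mathcal G_{r-1}$. This holds for every $a$, so the relation contradicts the induction hypothesis. □

**Lemma C.2.** *There is $b=b(M,r)\ge1$ with the following property. If $u_1,\dots,u_M$ are positive real functions of degree at most $r$ on the subsets of $[b]$, and $\sum_au_a\equiv1$, then some $j\in[b]$ satisfies $u_a(\{j\})=u_a(\emptyset)$ for all $a$.*

*Proof.* Otherwise there is a counterexample $u^{(b)}$ for every $b$. Let $\mathbb F$ be a nonprincipal ultrapower of $\mathbb R$. For finite $S\subset\mathbb N$, let $u_a(S)$ be the class of the sequence $(u^{(b)}_a(S))_b$, which is defined for all large $b$. The $u_a$ are positive, have degree at most $r$ and sum to one. For every $j$ there is an $a$ with $u_a(\{j\})\ne u_a(\emptyset)$.

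The identity $\sum_au_a(\emptyset)\cdot(u_a/u_a(\emptyset))=1$ has positive coefficients. By Lemma C.1, every $u_a/u_a(\emptyset)$ therefore has germ $1$. So $u_a(\{j\})=u_a(\emptyset)$ for all $a$ and all large $j$, a contradiction. □

### C.2 From the identity to the graph

This step needs care because $P$ may have zeros. A partial assignment $y\in\mathcal A^T$ is *feasible* if $\mathbb P(X_T=y)>0$, and we identify it with the corresponding context. A *block* is a nonempty set of at most $r$ sites. Blocks considered together are always disjoint from each other, from the domain of the conditioning assignment $y$, and from the target site $i$, if there is one. A block assignment $y'$ is *informative for $(i,y)$* if $y\cup y'$ is feasible and $\pi_i(\cdot\mid y\cup y')\ne\pi_i(\cdot\mid y)$.

**Step 1. No feasible extension of $y$ contains $b$ block assignments that are informative for $(i,y)$.** Suppose that $y_1,\dots,y_b$ were such assignments, and set
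$$u_a(S)=(1-\lambda)\,\pi_i\Big(a\Bigm| y\cup\bigcup_{j\in S}y_j\Big)+\frac\lambda M,\qquad S\subset[b].$$
By Assumption 5.1, $\log u_a$ is a sum of functions of at most $r$ of the bits $\mathbf 1\{j\in S\}$. So $u_a$ has degree at most $r$, contrary to Lemma C.2.

**Step 2. Many possible events can occur together.** Put $n_s=b(rb)^s$. Let $y$ be feasible and let $T_1,\dots,T_{n_s}$ be blocks. Suppose that each $E_j\subset\mathcal A^{T_j}$ omits at most $s$ assignments and has $\mathbb P(E_j\mid y)>0$. We claim that some feasible extension of $y$ satisfies $b$ of the events $E_j$. This is clear for $s=0$, so assume it for $s-1$.

First we show that revealing one further possible value $X_i=a$ makes fewer than $n_{s-1}$ events of this kind impossible. Suppose that $E_j$ becomes impossible. Then each $y_j\in E_j$ compatible with $y$ has $\pi_i(a\mid y\cup y_j)=0<\pi_i(a\mid y)$. Since $\mathbb P(E_j\mid y)>0$, averaging gives a compatible $y_j'\notin E_j$ with $\pi_i(a\mid y\cup y_j')>\pi_i(a\mid y)$. The event $E_j\cup\{y_j'\}$ omits at most $s-1$ assignments, and all its compatible members are informative for $(i,y)$. If there were $n_{s-1}$ such events, the induction hypothesis would contradict Step 1.

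Now proceed greedily. Choose a remaining event and a possible assignment in it. Reveal that assignment one site at a time, discarding events as they become impossible. One round removes at most $1+r(n_{s-1}-1)\le rn_{s-1}$ events. Hence $b$ rounds can be completed, which proves the claim.

Apply the claim to one-point events, with $s=M^r$, and write $n_*=n_{M^r}$. By Step 1, fewer than $n_*$ disjoint blocks can each carry an informative assignment for a given $(i,y)$.

**Step 3. Count the interactions.** Fix $i$, and let $\Lambda(y)\in\mathbb R^M$ be the smoothed logit vector at $i$. For feasible $y\in\mathcal A^T$ with $i\notin T$, define
$$\mu(y)=\sum_{T'\subset T}(-1)^{|T\setminus T'|}\Lambda(y_{T'}).$$
Then $\Lambda(y)=\sum_{T'\subset T}\mu(y_{T'})$, and $\mu(y)=0$ if $|T|>r$. For $1\le s\le r$, let $\mathcal F_s$ be the family of $s$-element sets that carry a feasible $y$ with $\mu(y)\ne0$.

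Put $p=(M+1)^rn_*$ and suppose that $|\mathcal F_s|>s!\,p^s$. The sunflower lemma (Erdős & Rado, 1960) gives $p$ members $T_0\cup T_j$, where the $T_j$ are nonempty, pairwise disjoint and disjoint from $T_0$. For each $j$, the nonzero alternating sum yields an assignment $y_0$ on a subset of $T_0$ and an assignment on a subset of $T_j$ that is informative for $(i,y_0)$. Indeed, without such a pair the terms of the sum would cancel. There are at most $(M+1)^r$ choices of $y_0$, so one choice occurs $n_*$ times. This contradicts Step 2.

It follows that $\pi_i$ depends only on a fixed set of at most $\Delta:=\sum_{s=1}^rs\cdot s!\,p^s$ sites.

**Step 4. Define the graph.** Join $i$ and $j$ if $X_i$ and $X_j$ are dependent given some feasible assignment to a subset of the other sites. By Step 3, all degrees are at most $\Delta$. Removing non-neighbours from a context one at a time gives $\pi_i(\cdot\mid x^S)=\pi_i(\cdot\mid x^{S\cap N_i})$. If no edge joins the disjoint sets $T$ and $T'$, then no factor in the chain-rule expansion of $\mathbb P(x_{T'}\mid x_T)$ depends on $x_T$. This proves independence. □

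## D Proof of Theorem 6.2 and Its Consequences

**Variance bound.** Fix $p^\circ\in\mathcal P$ whose excess risk is within $1/m$ of the infimum. For $p\in\mathcal P$, let
$$\xi_i=\mathbb E_{S_i}\log\frac{p^\circ_i(X_i\mid X^{S_i})}{p_i(X_i\mid X^{S_i})}.$$
Then $|\xi_i|\le B$ and $\mathbb E\xi_i=\mathrm{Ex}_i(p)-\mathrm{Ex}_i(p^\circ)$. Moreover, $\xi_i$ depends only on sites within distance $U$ of $i$.

The function $e^{-t}-1+t$ is at least $t^2/2$ for $t\le0$, and at least $t^2/(2+t)$ for $t\ge0$. Taking $t=\log(\pi_i/p_i)\le B$ gives $\mathbb E\log^2(\pi_i/p_i)\le(2+B)\mathrm{Ex}_i(p)$. Hence
$$\mathbb E\xi_i^2\le2(2+B)\big(\mathrm{Ex}_i(p)+\mathrm{Ex}_i(p^\circ)\big).$$

**Blocking.** Put $k=\lceil c_0^{-1}\log(C_0mL^2)\rceil$ and $g=2U+k+1$. Generate the window of $i$ site by site, with and without conditioning on the past $(X_j)_{j\le i-g+U}$. By (5.3), the two laws are within $LC_0e^{-c_0k}\le1/(mL)$ in total variation.

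Let $\sigma=\epsilon/(6(2+B))$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain
$$\mathbb E[e^{-\sigma\xi_i}\mid\text{past}]\le\exp\Big(\frac e{mL}-\sigma\big[(1-\tfrac\epsilon3)\mathrm{Ex}_i(p)-(1+\tfrac\epsilon3)\mathrm{Ex}_i(p^\circ)\big]\Big).$$
Iterate this along each residue class modulo $g$, multiply over the $m$ sequences, and combine the classes by Hölder's inequality. The result is
$$\mathbb E\exp\Big(\frac{\sigma m}g\big[(1-\tfrac\epsilon3)\mathrm{Ex}(p)-(1+\tfrac\epsilon3)\mathrm{Ex}(p^\circ)-\widehat R_m(p)+\widehat R_m(p^\circ)\big]\Big)\le e^e.$$

**Union bound.** By Markov's inequality, with probability at least $1-\delta$ the bracket is at most $\frac g{\sigma m}\log(e^e\mathcal N/\delta)$ for every $p$ in the net. Replacing $\widehat p_m$ by its nearest net point changes $R$ and $\widehat R_m$ by at most $1/m$. Since $\widehat R_m(\widehat p_m)\le\widehat R_m(p^\circ)$ and $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$, the theorem follows. □

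### D.1 Proof of Corollary 6.3

Log-softmax is 2-Lipschitz in the supremum norm. So (3.1), applied to each branch with $\eta=1/(4mL)$, bounds $\log\mathcal N$ for any subclass of Transformer predictors.

**Part (a).** By (5.10) and Theorem 6.2 of Anonymous (2026), the class $\mathcal P^{\rm bd}_{K,\lambda}$ has half-window $K$ and logits bounded by a constant. Its sizes satisfy $H,D,L_{\rm net}\lesssim K$ and $S_{\rm net}\lesssim K^{r+1}$, while $W_{\rm net}$ and $B_{\rm cov}$ are polynomial in $K$. It contains a predictor with
$$\mathrm{Ex}(p)\le L\log\frac1{1-\lambda}+CLK^r2^{-\beta K}.$$
The last term is $O(1/m)$ for large $A$, and $\log\mathcal N\lesssim K^{\max\{r+3,5\}}$. Apply our Theorem 6.2.

**Part (b).** For $\mathcal P^\star$ we have $B,U\lesssim K$ and $\log\mathcal N\lesssim K^4$. It therefore suffices to find $p\in\mathcal P^\star$ with $\mathrm{Ex}(p)\lesssim K^2/m$. Put $\lambda'=1/(2mL)$.

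On each group, Theorem 6.1 shows that $\pi^*$ is a table on at most $\Delta$ offsets. Take it to be uniform on patterns of probability zero, and use $q=(1-\lambda')\pi^*+\lambda'/M$. Then $\mathrm{Loss}_G(q)\le2\lambda'n_G$. There are at most $4K+1$ groups, so Lemma B.1 and (B.1) give $\mathrm{Ex}(p)\lesssim K^2/m$.

To realize $p$, note that a site $i\le2K$ is identified by the literals $Y_{-i}=\partial$ and $Y_{1-i}\ne\partial$. Sites near the right end are identified symmetrically. The remaining sites are those with $Y_{-2K}\neq\partial$ and $Y_{2K}\ne\partial$. This partitions $[L]$ into at most $4K+1$ *site types*, each contained in one group. Lemma 4.1(a), with one cell for each site type and table pattern, shows that $p\in\mathcal P^\star$.

**Markov chains.** Let $\Pi$ be the transition matrix and $\omega$ its stationary law. Suppose that the nearest visible tokens are $b$ at distance $s$ on the left and $b'$ at distance $t$ on the right. Then
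$$\pi_i(a\mid z)\ \propto\ \omega(a)\cdot\frac{\Pi^s(b,a)}{\omega(a)}\cdot\frac{\Pi^t(a,b')}{\omega(b')},$$
where a ratio is omitted if its side has no visible token. The ratios are bounded away from $0$ and $\infty$, and they tend to $1$ geometrically in $s$ and $t$. Hence (5.3) holds.

Let $q$ be the posterior given the visible tokens within distance $2K$. For large $A$ we have $|q-\pi_i|\le\lambda'/M$. So $p=(1-\lambda')q+\lambda'/M$ satisfies $p\ge(1-\lambda')\pi_i$, and $\mathrm{Ex}(p)\le2\lambda'L=1/m$. This predictor is constant on each of $O(K^2)$ cells, which form a partition and have $O(K)$ literals each. By Lemma 4.1(a), it lies in $\mathcal P^\star$. □

## E Proof of Theorem 6.4

For $x,y\ge0$, put $\mathsf d(x,y)=x\log(x/y)-x+y$, with $\mathsf d(0,y)=y$. We use the standard bounds
$$(\sqrt x-\sqrt y)^2\le\mathsf d(x,y)\le(x-y)^2/y.$$
The first implies that $x\le2y+2\mathsf d(x,y)$ and $y\le2x+2\mathsf d(x,y)$.

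**Lemma E.1.** *Let $x,\widehat x,u\ge0$, $0<\kappa\le1$ and $\max\{u,\kappa\}\le u'\le u+2$. Put $t=\mathsf d(\widehat x,x)$ and $s=\mathsf d(\widehat x,u)$. Then, for an absolute constant $C$,*
$$\mathsf d(x,u')\le C\big(1+s+t\log(1/\kappa)+t^2\big).$$

*Proof.* Suppose first that $\widehat x<x/2$. Then $t\ge\mathsf d(x/2,x)\ge x/7$ and $u'\le2\widehat x+2s+2\le7t+2s+2$. The claim follows from $\mathsf d(x,u')\le x\log(1/\kappa)+x^2+u'$.

Now let $\widehat x\ge x/2$, and note that $\mathsf d(\widehat x,u')\le s+2$. If $x\le8u'$, then
$$\mathsf d(x,u')\le15(\sqrt x-\sqrt{u'})^2\le30(t+s+2).$$
If $x>8u'$, then
$$s+2\ge\mathsf d(x/2,u')\ge\frac x2\Big(\log\frac x{u'}-1-\log2\Big)\ge\frac x{11}\log\frac x{u'}\ge\frac{\mathsf d(x,u')}{11}.\qquad\square$$

Fix a group $G$ of radius $k$, with $i_0$, $W$ and $\pi^*$ as in Appendix B. Let $N=(N_{i_0}-i_0)\cap[-k,k]$. Below, $V$ ranges over the sets of at most $2\Delta$ offsets, of which there are at most $\Gamma$. For $y\in\widetilde{\mathcal E}^V$, define
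$$n^*(y,a)=n_G\,\mathbb P(W_V=y,\ X_{i_0}=a),\qquad n^*(y)=\sum_an^*(y,a),$$
$$T_V=\sum_{y\in\widetilde{\mathcal E}^V,\,a}\mathsf d\big(\widehat n(y,a),n^*(y,a)\big),\qquad T_{\max}=\max_VT_V.$$

**Concentration of one count.** Fix $(V,y,a)$. Abbreviate the two counts to $\widehat n$ and $n^*$, and put $n=\mathbb E\widehat n$. The summand of $\widehat n$ indexed by $(j,i)$ lies in $[0,1]$ and depends only on $X^{(j)}$ at the sites $i+(V\cup\{0\})$. In the graph of Theorem 6.1, this set meets or is adjacent to at most $\chi=(2\Delta+1)^3$ such sets, itself included. A greedy colouring therefore splits the summands into $\chi$ classes, each consisting of independent variables. As in Janson (2004), Hölder's inequality gives $\mathbb Ee^{s\widehat n/\chi}\le\exp(n(e^s-1)/\chi)$ for all real $s$. Chernoff's bound yields
$$\mathbb P\big(\mathsf d(\widehat n,n)\ge\chi t\big)\le2e^{-t}.\tag{E.1}$$

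By Lemma B.1 and (B.1), $|n-n^*|\le\zeta:=n_G\varepsilon_G\le1$. If $n^*>\zeta$, then $0<n\le2n^*$ and
$$\mathsf d(\widehat n,n^*)=\mathsf d(\widehat n,n)+\widehat n\log\frac n{n^*}+n^*-n\le\mathsf d(\widehat n,n)+\frac{\widehat n\zeta}{n^*}+\zeta\le3\,\mathsf d(\widehat n,n)+5.$$

Let $\Omega$ be the event that $\widehat n=0$ for every triple $(V,y,a)$ with $n^*\le\zeta$. On $\Omega$, these triples have $\mathsf d(\widehat n,n^*)\le1$. A nonzero summand of $\widehat n$ is a Beta integral of size at least $1/(2\Delta+1)!$, so Markov's inequality gives $\mathbb P(\Omega^c)\le C\Gamma\zeta$. Combining these bounds with (E.1), we get, for every fixed $V$,
$$\mathbb P(\Omega\cap\{T_V\ge t\})\le C_1e^{-t/C_1},\tag{E.2}$$
where $C_1$ depends only on $M$ and $\Delta$. We work on $\Omega$ until we take expectations.

**Selection of offsets.** By Theorem 6.1, for each $V$ there is a table $\theta$ with $n^*(y,a)=n^*(y)\theta(a\mid y_{V\cap N})$. Using $\theta$ as a competitor in $\widehat H(V\cap N)$ gives
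$$\begin{aligned}\widehat H(V\cap N)-\widehat H(V)&\le\sum_{y,a}\widehat n(y,a)\log\frac{\widehat\theta(a\mid y)}{\theta(a\mid y_{V\cap N})}\\&=T_V-\sum_y\mathsf d(\widehat n(y),n^*(y))\le T_V.\end{aligned}\tag{E.3}$$
If $T_{\max}<\mathrm{pen}$, then $\widehat N\subset N$, since otherwise $\widehat N\cap N$ would do strictly better in (5.4). Put $\widehat V=N\cup\widehat N$ and $\overline T=T_{\max}\mathbf 1\{T_{\max}\ge\mathrm{pen}\}$. We obtain
$$T_{\widehat V}\le T_N+\overline T,\qquad T_{\max}\le\mathrm{pen}+\overline T.\tag{E.4}$$
Comparing $\widehat N$ with $N$ in (5.4), and applying (E.3) to $\widehat V$, also gives
$$\sum_{y\in\widetilde{\mathcal E}^{\widehat V},\,a}\mathsf d\big(\widehat n(y,a),\,\widehat n(y)\widehat\theta(a\mid y_{\widehat N})\big)=\widehat H(\widehat N)-\widehat H(\widehat V)\le\Delta\,\mathrm{pen}+T_{\widehat V}.\tag{E.5}$$

**From empirical to population loss.** For $y\in\widetilde{\mathcal E}^{\widehat V}$, set
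$$v_y=1+\widehat n(y),\qquad\kappa=\frac1{2M\Gamma},\qquad q(a\mid y)=\widehat\theta(a\mid y_{\widehat N})+\frac\kappa{v_y}.$$
By (5.5), $\widetilde p_m(a\mid w)\ge(1-\eta(w))\,q(a\mid w_{\widehat V})$ and $\eta\le\frac12$. Since $\widehat V\supset N$, the posterior $\pi^*(\cdot\mid W)$ depends only on $W_{\widehat V}$. Hence
$$\mathrm{Loss}_G(\widetilde p_m)\le2n_G\mathbb E_W\eta(W)+\sum_{y,a}n^*(y,a)\log\frac{n^*(y,a)}{n^*(y)q(a\mid y)}.\tag{E.6}$$

For the first term, bound the maximum in (5.5) by a sum and use $n^*\le2\widehat n+2\mathsf d(\widehat n,n^*)$. This gives
$$2n_G\mathbb E_W\eta(W)\le\frac1\Gamma\sum_V\sum_{y\in\widetilde{\mathcal E}^V}\frac{n^*(y)}{1+\widehat n(y)}\le2Q^{2\Delta}+2T_{\max}.$$

The second term of (E.6) is at most $\sum_{y,a}\mathsf d(n^*(y,a),v_yq(a\mid y))$, because the difference equals $\sum_y[\mathsf d(n^*(y),v_y)+M\kappa]\ge0$. Apply Lemma E.1 with
$$x=n^*(y,a),\quad\widehat x=\widehat n(y,a),\quad u=\widehat n(y)\widehat\theta(a\mid y_{\widehat N}),\quad u'=v_yq(a\mid y).$$
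Summing over $(y,a)$ and using (E.4) and (E.5), we find that on $\Omega$,
$$\mathrm{Loss}_G(\widetilde p_m)\le C\log(2k+1)\,\big(1+T_N^2+\overline T^{\,2}\big).\tag{E.7}$$

**Take expectations.** Suppose that $A\ge4\Delta C_1$. By (E.2) and a union bound, for $t>0$,
$$\mathbb P(\Omega\cap\{\overline T\ge t\})\le\Gamma C_1e^{-\max\{t,\mathrm{pen}\}/C_1}\le C_1e^{-t/(2C_1)}.$$
So $T_N\mathbf 1_\Omega$ and $\overline T\mathbf 1_\Omega$ have bounded second moments.

If $\varepsilon_G=0$, then $\Omega$ has probability one and Lemma B.1 has no error term. Otherwise $\widetilde p_m\ge\kappa/(1+n_G)\ge e^{-Ck}$. The event $\Omega^c$ then contributes at most $Ckn_G\Gamma\zeta$ to the expected loss, and the error term in Lemma B.1 is at most $Ckn_G\sqrt{\varepsilon_G}$. Both are $O(1)$ by (B.1). Therefore
$$\boxed{\ m\,\mathbb E\sum_{i\in G}\mathrm{Ex}_i(\widetilde p_m)\le C\log(2k+1).\ }$$

**Sum over the groups.** There are at most $\min\{L,4k_0\}\le C\ell$ outer groups, each of radius at most $C\ell$. They contribute at most $C\ell\log(2\ell)$.

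If an inner group exists, then $L>4k_0$ and so $\ell=\log(3m)$. Since $\log k_l=2^l\log k_0$ for $l<l_*$,
$$\sum_{l\le l_*}\log k_l\le3\log K\le C\big(\ell+\log\log(3L)\big).$$
Hence $\mathbb E\,\mathrm{Ex}(\widetilde p_m)\le C\psi(m,L)$, and (5.2) gives the KL bound.

**Read off the architecture.** Form one cell for each choice of a site type from Appendix D.1, a pattern on the set $\widehat N$ of its group, and a pattern $y$ on at most $2\Delta$ offsets of that group. There are $O(K^{2\Delta+1})$ cells, each with $O(1)$ literals. List them in increasing order of $\widehat n(y)$. The first cell that matches a window determines both $\widehat\theta(\cdot\mid w_{\widehat N})$ and $\eta(w)$. Lemma 4.1(b) thus computes each logit $\log\widetilde p_m(a\mid\cdot)$ exactly, with $O(K^{4\Delta+2})$ nonzero parameters. □

## F Proof of Theorem 6.5

Let $P_0$ be the uniform law on $\mathcal A^L$, and put $\langle P,P'\rangle=M^L\sum_xP(x)P'(x)$.

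**Lemma F.1.** *Let $\theta,\theta'$ be independent uniform indices of a finite family of strictly positive laws. Every estimator based on $m$ samples from $P_\theta$ satisfies*
$$\mathbb E\,D_{\rm KL}(P_\theta\|\widehat P)\ge\mathbb E\,D_{\rm KL}(P_\theta\|P_0)-\frac1m\log\mathbb E\langle P_\theta,P_{\theta'}\rangle^{2m}.$$

*Proof.* We may assume that the left side is finite. Put $\overline P_t=\mathbb E_\theta P_\theta^{\otimes t}$. Let $\mathbb Q$ be the law that draws $m$ sequences from $\overline P_m$ and then $m$ more independently from the resulting $\widehat P$. Then
$$\mathbb E_{\overline P_{2m}}\log\frac{\mathbb Q}{P_0^{\otimes2m}}=D_{\rm KL}(\overline P_m\|P_0^{\otimes m})+m\,\mathbb E\big[D_{\rm KL}(P_\theta\|P_0)-D_{\rm KL}(P_\theta\|\widehat P)\big].$$
By Gibbs' inequality, the left side is at most $D_{\rm KL}(\overline P_{2m}\|P_0^{\otimes2m})$. By Jensen's inequality, this is at most $\log\mathbb E\langle P_\theta,P_{\theta'}\rangle^{2m}$. Drop the nonnegative first term on the right. □

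**Laws with pair interactions.** Choose $u,v:\mathcal A\to\mathbb R$ such that $1,u,v$ are orthonormal under the uniform law. If $M=2$, take $1,u$ orthonormal and $v=u$. Then $|u|,|v|\le\sqrt M$. Extend both by zero to $\mathtt m$ and $\partial$.

Let $E$ be a set of edges $(i,j)$ with $i<j$, in which each site is a left end at most once and a right end at most once. If $M=2$, require that $E$ be a matching. For $0<\epsilon\le1/(32M)$, define
$$P_E(x)=M^{-L}\prod_{(i,j)\in E}\big(1+\epsilon u(x_i)v(x_j)\big).$$
By orthogonality, averaging over one coordinate deletes exactly the factors that contain it. So $P_E$ is a probability law, and
$$\pi_i(a\mid z)=\frac1M\prod_{j:(i,j)\in E}\big(1+\epsilon u(a)v(z_j)\big)\prod_{j:(j,i)\in E}\big(1+\epsilon u(z_j)v(a)\big).\tag{F.1}$$
The marginal on an edge is $M^{-2}(1+\epsilon u(x_i)v(x_j))$. Since $(1+t)\log(1+t)\ge t+t^2/3$ for $|t|\le\frac12$,
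$$D_{\rm KL}(P_E\|P_0)\ge|E|\epsilon^2/3.\tag{F.2}$$

**Second moment.** Suppose that $E$ and $E'$ together touch at most $n$ sites. Their disjoint union is a multigraph of degree at most four. Expanding both products gives $\langle P_E,P_{E'}\rangle=\sum_F\mathrm w(F)$, where $F$ runs over the edge subsets of this multigraph and
$$\mathrm w(F)=\epsilon^{|F|}\,\mathbb E_{P_0}\prod_{(i,j)\in F}u(X_i)v(X_j).$$
The weight is multiplicative over connected components. So the sum is at most $\exp\sum|\mathrm w(F)|$, with the latter sum over nonempty connected $F$.

A set $F$ with a vertex of degree one has weight zero. Among connected sets with at most two edges, this leaves only the double edges, each of weight $\epsilon^2$. A connected set of $s$ edges is traced by a walk of length $2s$, so there are at most $n16^s$ such sets. Each has $|\mathrm w(F)|\le(M\epsilon)^s$. Summing over $s\ge3$,
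$$\langle P_E,P_{E'}\rangle\le\exp\big(\epsilon^2|E\cap E'|+Cn\epsilon^3\big).\tag{F.3}$$

We now use three families. To check that they lie in $\mathfrak P_L$, note that the constant $-\log M$ has norm $\log M<R_\lambda$. Also, since $r\ge2$, a function of two coordinates in $[-k,k]$ that is bounded by $t$ has norm at most $C2^{\beta k}t$. Put $c_1=\min\{1/2,1/(8\beta)\}$.

**1. One site.** Let $P_\pm(x)=M^{-L}(1\pm\epsilon u(x_1))$. The logits are
$$f_a(Y)=-\log M+\mathbf 1\{Y_{-1}=\partial\}\log\big(1\pm(1-\lambda)\epsilon u(a)\big),$$
so $P_\pm\in\mathfrak P_L$ for small $\epsilon$. Their divergence from $P_0$ is at least $\epsilon^2/3$. The second moment in Lemma F.1 is at most $\cosh(2m\epsilon^2)\le e^{2m^2\epsilon^4}$. The risk is therefore at least $\epsilon^2/3-2m\epsilon^4$. Taking $\epsilon^2$ to be a small constant times $1/m$ gives the bound $c/m$ for all $m$ and $L$.

**2. A matching near the boundary.** Let $\ell$ be large, $h=\lfloor c_1\ell\rfloor$ and $\epsilon^2=\log h/(2m)$. For a permutation $\sigma$ of $[h]$, take $E_\sigma=\{(i,h+\sigma(i)):i\le h\}$.

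On padded inputs, the indicator of being at site $i$ is $\mathbf 1\{Y_{-i}=\partial\}-\mathbf 1\{Y_{1-i}=\partial\}$. By (F.1), $f_a+\log M$ can therefore be taken to be a sum of $4h$ functions, each depending on two coordinates in $[-2h,2h]$ and bounded by $C\epsilon$. Its norm is at most
$$Ch2^{2\beta h}\epsilon\le C(\log(3m))^{3/2}m^{-1/4}.$$
This tends to zero as $\ell\to\infty$, because $m\ge e^\ell/3$. So the family lies in $\mathfrak P_L$ for large $\ell$.

The overlap $Z=|E_\sigma\cap E_{\sigma'}|$ is distributed as the number of fixed points of a uniform permutation. Hence
$$\mathbb Ee^{2m\epsilon^2Z}=\mathbb Eh^Z=\sum_{j=0}^h\frac{(h-1)^j}{j!}\le e^h.$$
By Lemma F.1, (F.2) and (F.3), once $\ell$ exceeds a constant the risk is at least
$$\frac1m\Big(\frac{h\log h}6-h-C\epsilon h\log h\Big)\ge\frac{c\,\ell\log(2\ell)}m.$$

**3. An unknown offset.** Let $M\ge3$ and let $L$ be large. Put $h=\lfloor c_1\log L\rfloor$ and $\epsilon^2=\log h/(2mL)$. For $k\in[h]$, take $E_k=\{(i,i+k):i\le L-k\}$. Since $u$ and $v$ vanish on padding, the logits at every site are
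$$f_a(Y)=-\log M+\log\Big(\lambda+(1-\lambda)\big(1+\epsilon u(a)v(Y_k)\big)\big(1+\epsilon u(Y_{-k})v(a)\big)\Big).$$
The second term has norm at most $C2^{\beta h}\epsilon$, which tends to zero as $L\to\infty$, uniformly in $m$.

The sets $E_k$ are disjoint and have between $L/2$ and $L$ edges. Thus $\mathbb Ee^{2m\epsilon^2|E_k\cap E_{k'}|}\le1+h^{-1}e^{2mL\epsilon^2}=2$. Once $L$ exceeds a constant, the risk is at least
$$\frac1m\Big(\frac{\log h}{12}-\log2-C\epsilon\log h\Big)\ge\frac{c\log\log(3L)}m.$$

**Combine the bounds.** When $\ell$ or $L$ is below the threshold of family 2 or family 3, the corresponding term of $\psi$ is $O(1/m)$, and family 1 covers it. The largest of the three bounds is therefore at least $c\,\psi(m,L)$. If $M=2$ and $L\le e^m$, then $\log\log(3L)\le\ell$, and the first two families suffice. □
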